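# Three scaling laws for generalization in real valued sigmoid networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors and over an exponentially wide range of accuracies, how many examples are needed for a small training error to imply a small global error in sigmoid networks with normalized weights. The setting is that of A. Hole's bound for smooth, noisy learning, but with any number of hidden layers. Exactly three scaling laws occur among piecewise analytic sigmoids, according as the activation function is analytic, has smooth joints, or has a corner. For Hole's networks, the factor $\epsilon^{-1/2}$ in his bound and the factor $\ln(1/\epsilon)$ in later bounds are replaced by $\ln\ln(1/\epsilon)$.

## 1. Introduction

The starting point of this paper is theorem 4 of Hole (1996) and its corollary. They address the following question:

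> A network with $W$ parameters has error at most $\epsilon/4$ on $m$ random examples, and the root mean square of its loss is at most a constant times the mean. How large must $m$ be before we may conclude, with high probability, that the global error is at most $\epsilon$?

Hole treats one hidden layer, with output weights of $\ell^1$ norm at most $M$. Up to logarithms, his answer is $W$ for piecewise linear activation functions, and $W\sqrt{M/\epsilon}$ for $\tanh$ and the truncated $\tanh$.

We allow $N$ hidden nodes in $L$ layers. Suppose that the weights entering each hidden node beyond the first layer have $\ell^1$ norm at most one, and write $\epsilon/M=N^{-\lambda}$. For $e^{-N}\le\epsilon/M\le N^{-2}$ and $L\le\sqrt N$, we prove that the worst case answer has the following order (theorem 3).

| Activation function | Examples | Sample size |
|---|---|---|
| analytic | $\tanh$, erf | $W\ln N$ |
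| with smooth joints | $C^1$ splines | $W\ln N\cdot\min\{L,\ln\lambda\}$ |
| with a corner | piecewise linear, truncated $\tanh$ | $W\ln N\cdot\min\{L,\lambda\}$ |

Upper bounds are proved for all accuracies, depths and weight bounds.

To my knowledge, the strongest earlier bounds in terms of $W$ are of three kinds. The covering method of Haussler (1992), as developed in Anthony and Bartlett (1999, chapter 14), gives $O(W\ln(WM/\epsilon))$ for the networks above and does not separate the rows of the table. (See Ou and Bölcskei (2024) for sharp covering numbers of ReLU networks.) For piecewise linear activation functions, Bartlett et al. (2019) give $O(WL\ln W)$. For $\tanh$, Karpinski and Macintyre (1997) give $O(W^2N^2)$, independently of $\epsilon$ and of the weights.

The upper bound in the third row is therefore largely known, and the point there is the matching lower bound. The first two rows replace the factor $\lambda$ of the covering method by $1$ and $\ln\lambda$. This is a gain as soon as $M/\epsilon$ grows faster than every power of $N$. I do not improve the accuracy-free bound of Karpinski and Macintyre, but it overtakes ours only when $\ln\ln(M/\epsilon)$ reaches the order $WN^2$. Smoothness is also known to matter for width-independent bounds, which are polynomial in $1/\epsilon$ (Daniely and Granot 2019; Vardi, Shamir and Srebro 2022). The sources of individual techniques are named where they are used.

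On notation: $C$ and $c$ denote positive constants which depend only on the activation function and may change from line to line. The same goes for the constants in $O(\cdot)$. We write $a\asymp b$ if $cb\le a\le Cb$, and $t_+=\max\{t,0\}$. The standard unit vectors are $\mathbf e_1,\mathbf e_2,\dots$.

The upper bounds and the scaling laws are stated in sections 3 and 4 and discussed in section 5. Sections 6–9 contain the lower bounds. The two longest proofs are placed in appendices.

## 2. VC$_\delta$-dimension and sign patterns

Let $F$ and $H$ be classes of real functions on a set $X$. Given $m$ points $(x_i,y_i)\in X\times\mathbf R$, count the sets $\{i\mid y_i>f(x_i)\}$ with $f\in H$. Let $\Delta_{H^+}(m)$ be the largest possible count. Following Hole, call $H$ *$\delta$-dense* in $F$ if every member of $F$ is within uniform distance $\delta$ of a member of $H$, and put

$$\Delta^\delta_{F^+}(m)=\min\{\Delta_{H^+}(m)\mid H\text{ is }\delta\text{-dense in }F\}.$$

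We need one result from the literature. It is a form of the theorem of Warren (1968), found in Goldberg and Jerrum (1995).

**Lemma 1 (Warren).** *Let $s\ge W$ and $D\ge1$. A list of $s$ real polynomials of degree at most $D$ in $W$ variables takes at most $(8eDs/W)^W$ sign vectors in $\{-1,0,1\}^s$.*

## 3. Networks and activation functions

By a *sigmoid* we will mean a 1-Lipschitz function $h:\mathbf R\to[-1,1]$ with the following properties:

(i) The limits $h(\pm\infty)$ exist and are different, and $|h(\pm t)-h(\pm\infty)|\le Ce^{-ct}$ for $t\ge0$.

(ii) Finitely many points (*knots*) divide $\mathbf R$ into closed intervals (*pieces*). On each piece $I$, $h$ agrees with a function $h_I$ which is bounded and holomorphic on $\{z\in\mathbf C\mid \operatorname{dist}(z,I)<c\}$.

We discard knots at which $h$ is analytic. The *order* of a knot is the least $p\ge1$ for which the one-sided $p$th derivatives differ. We say that $h$ is *analytic* if there are no knots, that it has *a corner* if some knot has order 1, and that it has *smooth joints* otherwise. An example of the last type is $\operatorname{sign}(t)(1-e^{-|t|})$.

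Fix $h$ and a layered architecture with input space $X=\mathbf R^k$. Assume that it has at most $L$ hidden layers, $N$ hidden nodes and $W$ weights and thresholds, where $L\le N\le W$ and $N\ge2$. A hidden node $v$ outputs $h(u_v)$. In the first layer, $u_v$ is an affine function of the input. In the later layers,

$$u_v=b_v+\sum_{v'}w_{vv'}h(u_{v'}),\qquad \sum_{v'}|w_{vv'}|\le V,$$

where $v'$ runs through nodes of the preceding layer and $V\ge1$. If $L=1$, take $V=1$. The network computes

$$f=a_0+\sum_v a_vh(u_v),\qquad \sum_v|a_v|\le M,$$

with $v$ in the last hidden layer. Let $F$ be the class of these functions. The inputs, the first layer weights and all the thresholds are unrestricted.

For $\delta>0$, put

$$G(\delta)=\ln(e+M/\delta),\qquad \lambda(\delta)=\max\Big\{2,\frac{\ln(M/\delta)}{\ln N}\Big\},$$

$$R(\delta)=\begin{cases}1&\text{if $h$ is analytic,}\\ \min\{L,\log_2\lambda(\delta)\}&\text{if $h$ has smooth joints,}\\ \min\{L,\lambda(\delta)\}&\text{if $h$ has a corner.}\end{cases}$$

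**Theorem 1 (Growth function).** *For all $\delta>0$ and $m\ge W$,*

$$\ln\Delta^\delta_{F^+}(m)\le CW\Big[L\ln V+R(\delta)\ln\frac{mN\,G(\delta)}{W}\Big].$$

The proof is in Appendix 1. The estimate can also be inserted directly into Hole's theorems 2 and 3 on sharp learning.

## 4. Smooth, noisy learning

Let $P$ be a probability measure on $X\times\mathbf R$. We consider losses $\ell_f(x,y)=\mu(|y-f(x)|)$, where $\mu:[0,\infty)\to[0,\infty)$ is nondecreasing and 1-Lipschitz. Other Lipschitz constants are handled by rescaling $\epsilon$. Let $E(f)=\int\ell_f\,dP$, and let $E(f,z)$ be the mean of $\ell_f$ over a sample $z=(z_1,\dots,z_m)$. For $\tau\ge1$, call $f$ *$\tau$-balanced* if

$$\int\ell_f^2\,dP\le\tau^2E(f)^2<\infty.$$

This is the moment condition of Vapnik (1982). Hole imposes it on an approximation to the learned function, while we impose it on the function itself. The customary measurability conditions are assumed.

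**Theorem 2 (Smooth, noisy learning).** *Let $F$ be any class of real functions on $X$, let $\epsilon>0$ and $\gamma\in[0,1)$, and put*

$$\Gamma=\tau^2/(1-\gamma)^2,\qquad J=\lceil12\Gamma\rceil,\qquad \delta=(1-\gamma)\epsilon/24.$$

*Then the event*

$$\text{some $\tau$-balanced $f\in F$ has } E(f)>\epsilon\text{ and }E(f,z)\le\gamma\epsilon \tag{1}$$

*has $P^m$-probability at most $2J\,\Delta^\delta_{F^+}(4Jm)\,e^{-m/(256\Gamma)}$.*

The proof is in Appendix 2. Hole's exponent is of order $m/\Gamma^2$. The order $m/\Gamma$ is known up to logarithms when the loss class has a finite pseudo dimension (Vapnik 1982; Cortes, Greenberg and Mohri 2019). We need the present form because it involves only $\Delta^\delta_{F^+}$.

**Corollary.** *Let $F$ be a network class as in section 3, and let $\beta\in(0,1)$. The event (1) has probability at most $\beta$ whenever*

$$m\ge C\,\Gamma\Big[WL\ln V+W R(\delta)\ln\big(\Gamma N G(\delta)\big)+\ln\frac1\beta\Big].$$

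*Proof.* By theorems 1 and 2 it is enough that

$$\frac m{256\Gamma}\ge\ln\frac{2J}\beta+CWL\ln V+CWR\ln\frac{4JmNG}W.$$

Write $m=y\Gamma WR$. Since $R\le N$, the last logarithm is at most $\ln y+C\ln(\Gamma NG)$. So the last term is at most half the left side once $y\ge C\ln(\Gamma NG)$. The hypothesis ensures this, and also makes the other terms at most half the left side. ■

Now take $V=1$, $\mu(t)=t$, $\tau=2$ and $\gamma=1/4$. Let $m^*$ be the least integer such that (1) has probability at most $1/2$ for all $m\ge m^*$, all architectures within the limits $W,N,L$, and all $P$.

**Theorem 3 (Scaling laws).** *Let $h$ be a sigmoid. Assume that $W\ge N\ge C$, $L\le\sqrt N$ and $e^{-N}\le\epsilon/M\le N^{-2}$. Then*

$$m^*\asymp W\,R(\epsilon)\ln N.$$

The upper bound follows from the corollary, since here $\delta=\epsilon/32$, $R(\delta)\le CR(\epsilon)$ and $G(\delta)\le CN$. The lower bound is proved in sections 7 and 8.

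## 5. Interpretation

The event (1) covers all learning algorithms with balanced outputs at once. To get a conditional probability of Hole's kind, divide by the probability that the algorithm reaches training error $\gamma\epsilon$.

With one hidden layer, $R=1$ for every sigmoid. Thus for fixed $\tau$, $\gamma$ and $\beta$,

$$m=O\big(W\ln N+W\ln\ln(e+M/\epsilon)\big)$$

examples suffice in Hole's cases 2 and 3, for every $\epsilon>0$.

With many layers, his ranking of the activation functions is reversed. For instance, if $L$ and $\lambda$ are both about $\sqrt N$, then $m^*$ is of order $W\ln N$ for $\tanh$, of order $W\ln^2N$ for a $C^1$ spline, and of order $W\sqrt N\ln N$ for a piecewise linear sigmoid. Informally, a corner can fold a small signal while reducing its amplitude $\alpha$ by a fixed factor. Folding at a smooth joint reduces the amplitude to about $\alpha^2$ or less, so far fewer folds remain visible at accuracy $\epsilon$.

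Theorem 3 remains true for $1\le V\le N^{1/L}$, since the class grows with $V$ and $L\ln V\le\ln N$. It also holds with $m^*$ replaced by the largest fat-shattering dimension at scale $\epsilon$. Indeed, if $d$ points are shattered with margin $\epsilon$, then $2^d\le\Delta_{F^+}^{\epsilon/2}(d)$, and theorem 1 applies. Conversely, the sets constructed below are shattered with margin $\epsilon$.

## 6. Reduction to fitting labels

From here through section 9, put $a=3\epsilon$ and $V=1$, and assume $W\ge N\ge C$ and $\epsilon/M\le N^{-2}$. We say that $F$ *fits* the points $x_1,\dots,x_d$ if for every $\omega\in\{0,1\}^d$ there is an $f\in F$ with $|f(x_i)-a\omega_i|\le a/100$ for all $i$.

**Lemma 2.** *If some architecture within the limits $W,N,L$ fits $d\ge2$ points, then $m^*\ge d/2$.*

*Proof.* Let $P$ be uniform on the points $(x_i,0)$. Given a sample of size $m\le d/2$, label the sampled points 0 and the others 1. The corresponding $f$ has $E(f,z)\le a/100<\epsilon/4$ and $E(f)\ge0.495a>\epsilon$. Moreover, $\int\ell_f^2\,dP\le1.01aE(f)\le4E(f)^2$. So (1) has probability one. ■

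Our deep networks will act on very small signals, a device used by Koiran and Sontag (1997). A *stage* of *order* $p$ and *cost* $A\ge2$ is an $A$-Lipschitz map $S:[-2,2]\to\mathbf R$ which can be represented as follows. There are a number $t_0$ and finitely many triples $(c_i,\sigma_i,t_i)$, with $\sigma_i=\pm1$ and $\sum|c_i|\le A$, such that for each $\alpha\in(0,1/2]$ some constant $b_\alpha$ satisfies

$$\Big|b_\alpha+\sum_i c_i\,h\big(t_0+\alpha(\sigma_is-t_i)\big)-\alpha^pS(s)\Big|\le A\alpha^{p+1}\qquad(|s|\le2).$$

The number of triples is the *size* of the stage. By Taylor's formula at a point which is not a knot and where $h'\ne0$, the identity is a stage of order 1, size 1 and cost $O(1)$.

**Lemma 3.** *Let $S_1,\dots,S_n$ be stages of cost $A$ and order at most $p$, and suppose that*

$$a\le MA^{-(2n+10)p^n}. \tag{2}$$

*Let $s_0$ be an affine function of the input, and put $s_j=S_j(s_{j-1})$. There is a network, whose $j$th hidden layer has the size of $S_j$, with output within $a/500$ of $as_n$ at every input for which $s_0,\dots,s_n\in[-1,1]$.*

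*Proof.* Let $p_j$ be the order of $S_j$. Put $\alpha_1=A^{-n-10}$, $\alpha_{j+1}=\alpha_j^{p_j}/A$ and $\hat s_0=s_0$. Using the data of $S_j$, define

$$\hat s_j=\alpha_j^{-p_j}\Big[b_{\alpha_j}+\sum_i c_i\,h\big(t_0+\alpha_j(\sigma_i\hat s_{j-1}-t_i)\big)\Big].$$

The occurrences of $h$ in this formula are the nodes of layer $j$. Their coefficients in $\alpha_{j+1}\hat s_j$ have $\ell^1$ norm at most 1, so the weights entering the next layer are admissible. By (2) we have $a\le M\alpha_{n+1}$, so $a\hat s_n$ is an admissible output.

As long as $|\hat s_{j-1}|\le2$, we have $|\hat s_j-s_j|\le A|\hat s_{j-1}-s_{j-1}|+A\alpha_1$. By induction, $|\hat s_j-s_j|\le(A+\dots+A^j)\alpha_1\le2A^{-10}<1/500$. ■

## 7. First example: one hidden layer

The next lemma is a variant of the threshold network construction of Sakurai (1993); see also Anthony and Bartlett (1999, chapter 6). It proves theorem 3 whenever $R(\epsilon)$ is bounded, and in particular for analytic $h$.

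**Lemma 4.** *For every sigmoid, there is an architecture with one hidden layer, within the limits $W,N$, which fits at least $cW\ln N$ points.*

*Proof.* Let $b=\lfloor\frac12\log_2N\rfloor$, $n=2^b$ and $\kappa=\lfloor W/(8n)\rfloor$. Then $\kappa\ge b+2$ for large $N$. Consider the $\kappa nb$ points

$$x_{ji}=(j,j^2,\dots,j^{2\kappa},\mathbf e_i)\in\mathbf R^{2\kappa+b},\qquad 1\le j\le\kappa n,\quad1\le i\le b.$$

A labelling attaches a word in $\{0,1\}^b$ to each $j$. Divide the indices $j$ into at most $2n$ groups, each with at most $\kappa$ members sharing one word. For a group $Y$ with word $\omega$, there is an affine function $u$ such that

$$u(x_{ji})=\omega_i-\tfrac12-\prod_{j'\in Y}(j-j')^2.$$

This is positive if $j\in Y$ and $\omega_i=1$, and negative otherwise. As $t\to\infty$, the sum over all groups of

$$a\,\frac{h(tu)-h(-\infty)}{h(\infty)-h(-\infty)}$$

therefore tends to $a$ times the label at each point. The output weights have norm $O(na)$, which is at most $M$. We have used at most $2n\le N$ nodes and $2n(2\kappa+b+2)+1\le W$ parameters. ■

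## 8. Second example: activation functions with a knot

Let $q$ be a power of 4, and put $I_r=[(r+\frac14)/q,(r+\frac34)/q]$ for $0\le r<q$.

**Lemma 5.** *Suppose that $h$ has a knot of order $p$. On each $I_r$, prescribe an affine function with values in $[0,1]$ and slope at most $q$ in absolute value. There is a stage of order $p$, size $O(q)$ and cost $O(q^{p+1})$ which agrees with all these functions.*

*Proof.* Extend each affine function by $1/(8q)$ on both sides of $I_r$. Interpolate linearly to get a continuous function vanishing outside $[0,1]$. It has at most $2q+2$ corners, and its slopes are $O(q)$.

Average this function $p-1$ times over centred windows of length $1/(4pq)$. The result $S$ is unchanged on each $I_r$, has compact support, and is $O(q)$-Lipschitz. Each averaging turns $(s-t)_+^j$ into $O(q)$ times a difference of two truncated powers of degree $j+1$. Hence

$$S(s)=\sum_i d_i(s-t_i)_+^p,\qquad |t_i|\le2,\qquad\sum_i|d_i|=O(q^{p+1}),$$

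with $O(q)$ terms. Since $S$ vanishes for large $s$, the polynomial $\sum d_i(s-t_i)^p$ is zero. Differentiation gives

$$\sum_i d_i(s-t_i)^j=0\qquad\text{for all $s$ and }0\le j\le p. \tag{3}$$

At the knot $t_0$ we have $h(t_0+t)=\Pi(t)+\kappa t_+^p+O(|t|^{p+1})$, where $\Pi$ is a polynomial of degree at most $p$ and $\kappa\ne0$. Substitute $t=\alpha(s-t_i)$, multiply by $c_i=d_i/\kappa$, and sum over $i$. The terms from $\Pi$ cancel by (3). What remains is $\alpha^pS(s)+O(q^{p+1}\alpha^{p+1})$. ■

*Proof of the lower bound in theorem 3.* We use digit extraction, as in Bartlett, Maiorov and Meir (1998). By lemmas 2 and 4 we may assume that $h$ has a knot. Let $p$ be the least order of a knot. Put $n=\lfloor c_0R(\epsilon)\rfloor$, where $c_0\le1/2$ is a small constant. If $n=0$, lemma 4 again suffices. So let $n\ge1$, and note that $n+1\le L$.

Let $q=4^g$ be the largest power of 4 not exceeding $N^{1/8}$. We compose $n+1$ stages:

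(i) the identity;

(ii) $n-1$ copies of a stage equal to $qs-r$ on each $I_r$;

(iii) a stage equal to 1 on $I_r$ if $r\equiv2\pmod4$, and to 0 on the other $I_r$.

Suppose that all the base 4 digits of $s\in(0,1)$ are 1 or 2. Every such number lies in $[\frac13,\frac23]$. Hence $s\in I_r$, where $r$ is formed by the first $g$ digits, and a stage of type (ii) deletes these digits. The composition therefore returns digit number $J=gn$ of $s$, minus one.

Take $k=\lfloor W/2\rfloor$ inputs and the points $4^{j-J}\mathbf e_\nu$, for $1\le j\le J$ and $1\le\nu\le k$. Given labels $\omega_{j\nu}$, put

$$s_0(x)=\tfrac13+\sum_\nu w_\nu x_\nu,\qquad w_\nu=\sum_{i=1}^J\omega_{i\nu}4^{-i}.$$

At $4^{j-J}\mathbf e_\nu$, all the digits of $s_0$ are 1 or 2, and digit number $J$ is $1+\omega_{j\nu}$. So the composition returns the label.

The stages have cost at most $N^C$. Condition (2), for $n+1$ stages, therefore follows from $Cnp^n\le\lambda(\epsilon)$. This holds for small $c_0$, because $n\le c_0\lambda$ if $p=1$, and $1\le n\le c_0\log_2\lambda$ if $p\ge2$.

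The network of lemma 3 has a single node in its first layer. Apart from the $k$ weights entering that node, it has $O(nq^2)=O(N^{3/4})$ nodes and parameters, so it is within the limits. It fits $kgn\ge cWR(\epsilon)\ln N$ points, and lemma 2 finishes the proof. ■

## 9. Third example: the double logarithm

For analytic $h$ the corollary gives $m^*=O(W\ln(NG(\epsilon)))$ at all accuracies. We now show that the term $W\ln\ln(M/\epsilon)$ is needed beyond the range of theorem 3.

**Theorem 4.** *Let $W\ge N\ge C$ and $\epsilon/M\le N^{-2}$. Then*

$$m^*\asymp W\big(\ln N+\ln\ln(M/\epsilon)\big)$$

*in each of the following cases:*

*(a) $h$ is any analytic sigmoid, $L\le\sqrt N$, and $\ln(M/\epsilon)\le2^LN$.*

*(b) $h$ is the strictly increasing analytic sigmoid (5) below, and $L=1$, with no further condition on $\epsilon$.*

*Proof.* Write $G=G(\epsilon)$. By lemmas 2 and 4, it is enough to fit $cW\min\{L,\ln G\}$ points in (a) and $cW\ln G$ points in (b). We may assume that the factor after $cW$ exceeds a large constant.

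For labels $\omega_1,\dots,\omega_J$, put $w=\frac12\sum_i\omega_i100^{-i}$. Modulo 1, the number $100^jw$ is within $1/198$ of $\omega_j/2$. Hence

$$\big|\tfrac12\big(1-\cos(2\pi\,100^jw)\big)-\omega_j\big|<10^{-3}. \tag{4}$$

In both cases we take $k=\lfloor W/4\rfloor$ inputs and the points $100^j\mathbf e_\nu$, with $1\le j\le J$. Let $\mathbf w\in\mathbf R^k$ contain one such number $w$ for each $\nu$. It suffices to compute $\frac a2(1-\cos(2\pi\mathbf w\cdot x))$ to within $a/200$ at these points.

(a) Choose $t_0$ with $h''(t_0)\ne0$. The two nodes $h(t_0\pm\alpha s)$ show that $2s^2-1$ is a stage of order 2 and cost $O(1)$. Compose $n=\lfloor c\min\{L,\ln G\}\rfloor$ copies, with $c$ small enough for (2) to hold. The composition maps $\sin\theta$ to $\cos2^n\theta$.

Take $J=\lfloor n/14\rfloor$ and $s_0=2\pi2^{-n}\mathbf w\cdot x$. At our points $|s_0|\le2^{-n/2}$, so $2^n|\arcsin s_0-s_0|\le2^{-n/2}$. Now apply lemma 3, and replace the output $f$ by $(a-f)/2$. The network has $2n\le N$ nodes and $2k+O(n)\le W$ parameters.

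(b) As in Sontag (1992), we place an oscillation in the even part of $h$. Let

$$h(t)=\tfrac12\tanh t+\sum_{D=4,8,16,\dots}e^{-10D}\cos(2\pi Dt)\big(e^{-(t-D)^2}+e^{-(t+D)^2}\big). \tag{5}$$

The series converges uniformly and is bounded for $|\operatorname{Im}t|<1$. On $\mathbf R$ it tends to zero at infinity, and its derivative has absolute value at most

$$48\,e^{-2|t|}\sum_D De^{-8D}\le\tfrac14e^{-2|t|}.$$

Since $\tanh't\ge e^{-2|t|}$, the function $h$ is a strictly increasing analytic sigmoid.

Let $D$ be the power of 2 in $(G/40,G/20]$. For $|s|\le1/100$, the Gaussians not centred at $D$ contribute $O(e^{-D^2/5})$ at $D+s$. As $D$ is large,

$$\big|\tfrac12e^{10D}\big(h(D+s)+h(-D-s)\big)-\cos2\pi Ds\big|\le10^{-3}.$$

Take $J=\lfloor\log_{100}D\rfloor$ and $s=\mathbf w\cdot x/D$. Two hidden nodes now give the required function, with output weights of norm $ae^{10D}/2\le M$. ■

For $\tanh$ itself, some restriction on $\epsilon$ in (a) is unavoidable, by the bound of Karpinski and Macintyre.

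## Appendix 1: Proof of theorem 1

We evaluate the network approximately in a few *rounds*. In each round, polynomials of low degree in the parameters are compared with the knots. Counting by successive refinement comes from Bartlett, Maiorov and Meir (1998), who use one round per layer. That polynomial approximation of analytic maps leads to double logarithms is familiar from dynamics (Yomdin 1991). Our saving of rounds at smooth joints is modelled on the nonsmooth Newton method (Qi and Sun 1993).

We may assume that there are exactly $L$ hidden layers. Regard the output node $o$ as layer $L+1$, with $u_o=\sum(a_v/M)h(u_v)$, so that $f=a_0+Mu_o$. Put

$$\delta'=\min\{\delta/M,\tfrac12\},\qquad Q=C_0N^2V^L,\qquad D=\lceil\log_2(2Q^{L+3}/\delta')\rceil,$$

where $C_0$ is a large constant. Note that $N^{-\lambda}\le\delta'$. Our task is to approximate $u_o$ to within $\delta'$.

Let $p=1$ if $h$ has a corner, and $p=2$ otherwise. By Cauchy's estimates and Taylor's formula, there are $K\ge1$ and $\rho>0$ such that for each piece $I$, and all complex $z$ and real $t$ within distance $\rho$ of $I$,

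$$|h_I(z)|\le K,\quad |h_I'(z)|\le1+K\operatorname{dist}(z,I),\quad |h_I(t)-h(t)|\le K\operatorname{dist}(t,I)^p. \tag{6}$$

We require $1/Q<\rho$.

*Step 1: Clipping.* Let $B=V+C\ln(Q/\delta')$. Replace each first layer value $u_v$, and each threshold in the later hidden layers, by the nearest point of $[-B,B]$. The weighted sum entering a later node lies in $[-V,V]$. So by property (i) of a sigmoid, a replacement changes the output of its node by at most $\delta'/(2Q)$ for given inputs to that node. The total change in $u_o$ is at most $LV^L\delta'/(2Q)\le\delta'/2$.

From now on $u_v$ refers to the clipped network. It is a function $u_v(\zeta)$ of the vector $\zeta$ which lists the clipped first layer values, the clipped later thresholds, and the weights of layers $2,\dots,L+1$.

*Step 2: Cells.* Let $r=Q^{-3}$, except in scheme (d) below, where $r$ is smaller. Partition $[-B,B]$ into $S=O(B/r)$ intervals of length at most $r$, each contained in a piece. The *cell* of $\zeta$ is the product of the intervals containing its coordinates. Let $\zeta^0$ be the centre of the cell.

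The largest value of $|u_v(\zeta^0)-u_v(\zeta)|$ is at most $r$ in the first layer. In each later layer it is at most $V$ times the previous value, plus $(N+1)r$. (Only the weights of $\zeta$ need satisfy the norm bound for this.) Hence

$$|u_v(\zeta^0)-u_v(\zeta)|\le Qr\qquad\text{for all }v. \tag{7}$$

*Step 3: Assignments.* An *assignment* $\pi$ chooses a piece $\pi(v)$ for each hidden node. For a first layer node we always choose a piece containing its interval. Let $U_v(\xi)$ be the value at $v$ when each hidden node $v'$ uses $h_{\pi(v')}$ instead of $h$, and $\zeta$ is replaced by a complex vector $\xi$.

Suppose that $0\le\theta\le Q^{-2}$, and that $\operatorname{dist}(u_{v'}(\zeta),\pi(v'))\le\theta$ for all $v'$ in the layers before $v$. We claim that $U_v$ is holomorphic on the polydisc $\|\xi-\zeta^0\|_\infty<r$, and that its Taylor polynomial $T_v$ of total degree $D$ at $\zeta^0$ satisfies

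$$|T_v(\zeta)-u_v(\zeta)|\le\tfrac18Q\theta^p+2^{-D}. \tag{8}$$

Let $\xi$ lie in the polydisc, and put $s=\|\xi-\zeta\|_\infty\le2r$. Let $E_j$ be the largest value of $|U_{v'}(\xi)-u_{v'}(\zeta)|$ in layer $j$. Then $E_1\le s$. If $E_j+\theta\le1/Q$, the segment from $u_{v'}(\zeta)$ to $U_{v'}(\xi)$ stays within $1/Q$ of $\pi(v')$. The next layer is then defined, and (6) gives

$$E_{j+1}\le V\big[(1+K/Q)E_j+K\theta^p\big]+(KN+1)s.$$

For large $C_0$ we have $(1+K/Q)^L\le2$, and so

$$E_{j+1}\le2V^L\big[s+LK\theta^p+L(KN+1)s\big]\le\tfrac18Q(s+\theta^p)\le\frac1{2Q}.$$

The induction therefore continues up to the layer of $v$. This proves holomorphy, and taking $\xi=\zeta$ gives $|U_v(\zeta)-u_v(\zeta)|\le Q\theta^p/8$.

Since $\|\zeta-\zeta^0\|_\infty\le r/2$, the function $t\mapsto U_v(\zeta^0+t(\zeta-\zeta^0))-u_v(\zeta)$ is holomorphic and bounded by 1 for $|t|<2$. Its $j$th Taylor coefficient has modulus at most $2^{-j}$. Thus $|T_v(\zeta)-U_v(\zeta)|\le2^{-D}$, and (8) follows.

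The polynomial $T_v$ is real, and it depends only on the cell and on the assignment in the layers before $v$.

*Step 4: Rounds.* In a round, we assign to hidden nodes beyond the first layer the pieces containing their current estimates, taking the left piece in case of a tie. We then use values $T_v(\zeta)$ as new estimates. If the old estimates have error at most $\theta\le Q^{-2}$, then (8) applies. There are four schemes.

(a) *Analytic $h$.* There is only one assignment, and $\theta=0$. One round estimates $u_o$ to within $2^{-D}\le\delta'/2$.

(b) *Smooth joints.* Start from the estimates $u_v(\zeta^0)$, and update all nodes in every round. By (7), and by (8) with $p=2$, induction shows that the error after $j$ rounds is at most

$$\max\{Q^{-1-2^j},\,2^{1-D}\}.$$

This never exceeds $Q^{-2}$. After $\lceil\log_2\lambda\rceil$ rounds it is at most $\delta'/2$.

(c) *Any $h$, layer by layer.* In round $j$, estimate only layer $j+1$, keeping the earlier estimates. The first layer has $\theta=0$. By (8) and induction, the error in layer $j\le L+1$ is at most $Q^j2^{-D}\le\delta'/(2Q^2)$. This takes $L$ rounds.

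(d) *Any $h$, fine cells.* Take $r=\delta'Q^{-3}$. By (7), the constant $u_o(\zeta^0)$ already has error at most $\delta'/2$. We count this as one round. It is the usual covering argument.

For analytic $h$, use (a). Otherwise use (c) if $R=L$. If $R<L$, use (b) for smooth joints and (d) for a corner. Let $\tilde u_o$ be the final estimate. As the parameters vary, the functions $a_0+M\tilde u_o$ form a class $H$ which is $\delta$-dense in $F$.

*Step 5: Counting.* Fix $m\ge W$ points $(x_i,y_i)$. As variables we use the at most $W$ parameters, with the later hidden thresholds already clipped.

There are at most $S^W$ choices of intervals for the coordinates of $\zeta$ which do not depend on the input. Next, compare each unclipped first layer value at each $x_i$ with all the interval endpoints. By lemma 1 there are at most $(CmNS/W)^W$ outcomes. Once these choices and outcomes are fixed, the cell at each $x_i$ is fixed, and the vector $\zeta$ at $x_i$ is a fixed affine function of the variables.

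Given all earlier outcomes, the estimates in a round are therefore fixed polynomials of degree at most $D$ in the variables. We compare them with the knots, or, after the last round, we compare $a_0+M\tilde u_o$ with $y_i$. This involves $O(mN)$ polynomials, so there are at most $(CmND/W)^W$ outcomes. With $n$ rounds,

$$\Delta_{H^+}(m)\le\Big(\frac{CmNS^2}W\Big)^W\Big(\frac{CmND}W\Big)^{nW}.$$

In every scheme used, $n\le2R\le2L$. We have $D\le CGN^2V$, so

$$n\ln D\le CR\ln(NG)+2L\ln V.$$

In (a), (b) and (c), $\ln S\le C(\ln(NG)+L\ln V)$. In (d) there is the additional term $\ln(1/\delta')\le\lambda\ln N=R\ln N$. Taking logarithms gives the theorem. ■

## Appendix 2: Proof of theorem 2

We use Vapnik's double sample method with a one-sided exponential inequality. Put $\eta=1-\gamma$, $T=\tau^2\epsilon/\eta$ and $\sigma=\eta\epsilon/12=2\delta$, so that $J\sigma\ge T$. Write $\mathbf E$ for expectation under $P$. We may assume $m\ge64\Gamma$, since otherwise the bound exceeds one.

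*Truncation.* Let $f$ be $\tau$-balanced with $E(f)>\epsilon$. The variable $Y=\epsilon\ell_f/E(f)$ satisfies $Y\le\ell_f$, $\mathbf EY=\epsilon$ and $\mathbf EY^2\le\tau^2\epsilon^2$. Since $(Y-T)_+\le Y^2/(4T)$, we get $\mathbf E\min\{\ell_f,T\}\ge(1-\eta/4)\epsilon$. By continuity there is a $t\in(0,T]$ such that $g=\min\{\ell_f,t\}$ has mean exactly $(1-\eta/4)\epsilon$.

As functions of $t$, the moments $\psi=\mathbf E\min\{\ell_f,t\}$ and $\phi=\mathbf E\min\{\ell_f,t\}^2$ are locally Lipschitz. They satisfy $\phi\le t\psi$, and $\phi'=2t\psi'$ almost everywhere. Hence $\phi/\psi^2$ is nondecreasing. Its limit at infinity is at most $\tau^2$, so $\mathbf Eg^2\le\tau^2\epsilon^2$.

*The double sample.* Suppose that $z$ satisfies (1), and choose $f$ and $g$ accordingly. Let $z'$ be an independent sample. By Chebyshev's inequality, the mean of $g$ on $z'$ is below $(1-\eta/2)\epsilon$ with probability at most $16\Gamma/m\le1/4$. By Markov's inequality, the mean of $g^2$ on $z'$ exceeds $4\tau^2\epsilon^2$ with probability at most $1/4$. So the probability of (1) is at most twice the probability that some $g=\min\{\ell_f,t\}$, with $f\in F$ and $0<t\le T$, satisfies

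$$\sum_i\big(g(z_i')-g(z_i)\big)\ge\tfrac12m\eta\epsilon,\qquad\sum_i g(z_i')^2\le4m\tau^2\epsilon^2. \tag{9}$$

*Finitely many classes.* Fix the $2m$ sample points. Choose a $\delta$-dense class $H$ attaining $\Delta^\delta_{F^+}(4Jm)$, and an approximation $\tilde f\in H$ for each $f\in F$. For $1\le j\le J$, let $s_j$ be the least $s\ge0$ with $\mu(s)\ge j\sigma$, if there is one. For fixed $y$, the points $y\pm s_j$ cut the line into intervals. On the closure of each, the function $u\mapsto\min\{\mu(|y-u|),T\}$ varies by at most $\sigma$.

Classify the pairs $(f,t)$ by the value of $\lceil t/\sigma\rceil$, and by which of the inequalities $y\pm s_j>\tilde f(x)$ hold at the sample points $(x,y)$. There are at most $J\Delta^\delta_{F^+}(4Jm)$ classes. Two functions $g$ from one class differ by at most $2\sigma+2\delta=\eta\epsilon/4$ at each sample point.

Let $g_*$ be the pointwise infimum over a class, and put $d_i=g_*(z_i')-g_*(z_i)$. If a member $g$ of the class satisfies (9), then since $0\le g_*\le g$,

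$$\sum_i d_i\ge\tfrac14m\eta\epsilon,\qquad\sum_i(d_i)_+^2\le4m\tau^2\epsilon^2. \tag{10}$$

*Random exchanges.* Exchange $z_i$ and $z_i'$ independently with probability $1/2$. This preserves the distribution of the double sample and leaves the classes unchanged, while the $d_i$ receive independent random signs. We use the inequality

$$e^{x-x^2}+e^{-x}\le2\qquad(x\ge0).$$

It is clear for $x\ge1$. For $x\le1$, put $y=x(1-x)$. Then $y^2e^y\le x^2$, so $e^y\le1+y+x^2/2$, and we add $e^{-x}\le1-x+x^2/2$.

It follows that for every $\theta>0$, the variable $\exp\big(\theta\sum d_i-\theta^2\sum(d_i)_+^2\big)$ has mean at most one over the exchanges. Take $\theta=\eta/(32\tau^2\epsilon)$. By Markov's inequality, (10) has probability at most $e^{-m/(256\Gamma)}$. Summing over the classes completes the proof. ■

## REFERENCES

Anthony, M., and Bartlett, P. 1999. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.

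Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. 2019. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* **20**, 1-17.

Bartlett, P., Maiorov, V., and Meir, R. 1998. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comp.* **10**, 2159-2173.

Cortes, C., Greenberg, S., and Mohri, M. 2019. Relative deviation learning bounds and generalization with unbounded loss functions. *Ann. Math. Artif. Intell.* **85**, 45-70.

Daniely, A., and Granot, E. 2019. Generalization bounds for neural networks via approximate description length. arXiv:1910.05697.

Goldberg, P., and Jerrum, M. 1995. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* **18**, 131-148.

Haussler, D. 1992. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. Comput.* **100**, 78-150.

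Hole, A. 1996. Vapnik-Chervonenkis generalization bounds for real valued neural networks. *Neural Comp.* **8**, 1277-1299.

Karpinski, M., and Macintyre, A. 1997. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comp. Syst. Sci.* **54**, 169-176.

Koiran, P., and Sontag, E. 1997. Neural networks with quadratic VC dimension. *J. Comp. Syst. Sci.* **54**, 190-198.

Ou, W., and Bölcskei, H. 2024. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

Qi, L., and Sun, J. 1993. A nonsmooth version of Newton's method. *Math. Programming* **58**, 353-367.

Sakurai, A. 1993. Tighter bounds of the VC-dimension of three-layer networks. *Proc. World Congress on Neural Networks* **3**, 540-543.

Sontag, E. 1992. Feedforward nets for interpolation and classification. *J. Comp. Syst. Sci.* **45**, 20-48.

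Vapnik, V. 1982. *Estimation of Dependences Based on Empirical Data.* Springer-Verlag, New York.

Vardi, G., Shamir, O., and Srebro, N. 2022. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.

Warren, H. 1968. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133**, 167-178.

Yomdin, Y. 1991. Local complexity growth for iterations of real analytic mappings and semicontinuity moduli of the entropy. *Ergodic Theory Dynam. Systems* **11**, 583-602.
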